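# Sharp Affine Stability of Deep Continuous-Domain Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group convolutional neural network becomes invariant when its last feature map is integrated over the group. For the affine group $G_d=\mathbb R^d\rtimes \mathrm{GL}_d(\mathbb R)$, this integral need not converge. We determine when it does, and how stable the output is, for all $d\ge2$ and all inputs in $L^p$, $1<p<\infty$. The critical pooling exponent is $q_*=\max\{dp,(d-1)p'\}$. With $L^q$ pooling and $q>q_*$, nonlinear networks of any depth are exactly invariant and Lipschitz in the affine distance. For $q\le q_*$, the lifted signal is never in $L^q$ unless the signal or the kernel is zero. A thresholded activation restores stability in this range, and we find the exact order of the stability constant. Conversely, the networks recover the affine distance within a factor of two. The proofs rest on an endpoint inequality for the overlap of two functions under affine maps.

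## 1 Introduction

Convolutional networks share weights across translations. Group convolutional neural networks (G-CNNs) share them across a larger group [2]. The input is lifted to a function on the group, filtered by group convolutions, and pooled [3]. The affine group is a natural choice for images because it models changes of viewpoint.

Mohaddes and Lederer [1, Theorem 1] state a stability theorem in this setting. It concerns a linear network $\Sigma$ on $\mathbb R^2$ with a lifting kernel $k_1$, a convolution kernel $k_2$, and a final integral over $G_2$. If $f_1$ is within $\epsilon$ of an affine transform of $f_2$, the stated bound is
$$|\Sigma f_1-\Sigma f_2|<\|k_1\|_1\|k_2\|_1\,\epsilon .$$
Their argument controls the first two layers in the supremum norm, whereas the last step assumes a bound in $L^1(G_2)$. This gap cannot be closed for that architecture: the final integral converges absolutely only if its integrand vanishes (Remark 2). Our aim is a stability theorem that includes convergence, allows deep nonlinear networks, and has optimal exponents.

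Earlier work falls into three groups. The first constructs affine-equivariant layers and numerical schemes for them [4, 5]. The second studies stability. It includes deformation bounds for scattering and kernel networks [6, 7], and recent bounds for locally max-pooled coefficients under small affine perturbations [8]. Global max pooling is Lipschitz for every isometric action, which is the basis of max filtering [9]. These results do not bound an integral over all of $G_d$.

The third group concerns integrability. The $L^2$ theory of wavelet transforms requires compact stabilizers [10], which excludes $\mathrm{GL}_d(\mathbb R)$ for $d\geq 2$. For semisimple groups, Benoist and Kobayashi [11] obtain integrability exponents from volumes of overlaps. Closest to our key estimate is a result of Iurchenko [12, Proposition 4.2]: for convex bodies $K,K'$, some power of $|K\cap gK'|$ is integrable over the volume-preserving affine group.

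We make three contributions.

1. We prove stability of affine G-CNNs of any depth and width, in every dimension $d\ge2$ and for every pooling exponent, including the plain integral used in [1].
2. We show that the critical exponent and the dependence on the activation threshold are optimal, including logarithmic factors. The lower bounds hold for every nonzero signal and kernel.
3. We prove a converse: if all these networks give close outputs on two signals, then the signals are close up to an affine map.

### 1.1 Preliminaries

Fix $d\ge2$ and write $G=G_d$. An element $g=[x,A]$ acts by $gy=x+Ay$. Put $J(g)=|\det A|$. The left Haar measure $d\mu=J^{-d-1}\,dx\,dA$ satisfies
$$\int F(gh)\,d\mu(g)=J(h)\int F\,d\mu,\qquad \int F(g^{-1})\,d\mu(g)=\int FJ\,d\mu. \tag{1}$$
Vectors of channels carry the maximum norm, and matrices acting on them carry the operator norm. We write $p'$ for the conjugate exponent, $s_+=\max\{s,0\}$, and $\|k\|_*=\max\{\|k\|_1,\|k\|_\infty\}$.

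**Definition 1 (Affine distance).** The group acts isometrically on $L^p(\mathbb R^d)$ by $\rho_p(g)f=J(g)^{-1/p}f\circ g^{-1}$. We set
$$\operatorname{dist}_p(f_1,f_2)=\inf_{g\in G}\|f_1-\rho_p(g)f_2\|_p .$$

The action $f\mapsto f\circ g^{-1}$ of [1] is treated in Corollary 1.

We use two published inequalities. The first is Gressman's sublevel set estimate [13, Corollary 1], applied to normalized Lebesgue measures. For sets $E_1,\dots,E_n\subset\mathbb R^n$ of finite measure and $t>0$,
$$\bigl|\{y\in E_1\times\dots\times E_n:\ |\det(y_1,\dots,y_n)|\le t\}\bigr|\le C_n\,t\prod_{i=1}^n|E_i|^{1-1/n}. \tag{2}$$
The second concerns the X-ray transform $X_\omega u(s)=\int_{\mathbb R}u(s+\xi\omega)\,d\xi$. For measurable $u\ge0$,
$$\int_{S^{d-1}}\int_{\omega^\perp}(X_\omega u)^{d+1}\,ds\,d\omega\le C_d\,\|u\|_{(d+1)/2}^{d+1}. \tag{3}$$
This is due to Christ [14], following Drury [15] and Oberlin and Stein [16].

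### 1.2 Group convolutional network architecture

Fix an input exponent $p$ and a pooling exponent $q$ in $[1,\infty]$.

**Definition 2 (Lifting layer).** For a vector-valued kernel $k$ on $\mathbb R^d$, let
$$\mathcal K_kf(g)=J(g)^{-1/p'}\int f(x)k(g^{-1}x)\,dx=J(g)^{1/p}\int k(y)f(gy)\,dy .$$

This layer is equivariant: $\mathcal K_k(\rho_p(h)f)(g)=\mathcal K_kf(h^{-1}g)$. For $p=\infty$ it is the lifting layer of [1], and for $p=2$ it is the continuous wavelet transform.

**Definition 3 (Convolution layer).** For a matrix-valued kernel $\kappa$ on $G$, let
$$(F*\kappa)(h)=\int_G\kappa(g)F(hg)\,d\mu(g),\qquad \|\kappa\|_{(q)}=\int_G|\kappa|\,J^{1/q}\,d\mu .$$

**Definition 4 (Activation).** An activation is a $1$-Lipschitz map $\sigma$ between channel spaces with $\sigma(0)=0$. It has *threshold* $\tau$ if $\sigma(z)=0$ whenever $|z|\le\tau$.

For example, a ReLU with bias $-\tau$ has threshold $\tau$.

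**Definition 5 (Pooling layer and network).** Let $\mathcal PF=\|F\|_{L^q(G)}$. For $q=1$ we also allow $\mathcal PF=\int_GF\,d\mu$. A network of depth $L\ge1$ is given by
$$F_1=\sigma_1(\mathcal K_{k_1}f),\qquad F_j=\sigma_j(F_{j-1}*k_j)\quad(2\le j\le L),\qquad \Sigma f=\mathcal PF_L .$$
We assume that $\Lambda=\prod_{j=2}^L\|k_j\|_{(q)}$ is finite.

## 2 Main Result

We first state the stability theorem and reduce it to one result per layer. We then give the integral estimate behind it, followed by the lower bounds. The remaining proofs are in the Appendix.

### 2.1 Problem Statement

We ask when $\Sigma f$ is finite and how large its Lipschitz constant is. For $1<p<\infty$, put
$$q_*=\max\{dp,(d-1)p'\},\qquad p_0=\frac{2d-1}{d}.$$
The two terms in the maximum agree at $p=p_0$, where $q_*$ takes its least value $2d-1$. Let $\iota=1$ if $p=p_0$, and $\iota=0$ otherwise. For $0<t\le1$, define
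$$\Theta(t)=t^{-q_*}\log^{\iota}(e/t),\qquad
\Gamma_q(t)=\begin{cases}t^{1-q_*/q}\log^{\iota/q}(e/t),&1\le q<q_*,\\[2pt] \log^{(1+\iota)/q}(e/t),&q=q_*.\end{cases}$$

**Theorem 1 (Sharp stability of affine G-CNNs).** *Let $d\ge2$ and $1<p<\infty$. In cases (a) and (b), the output is finite on $L^p(\mathbb R^d)$, is invariant under $\rho_p(G)$, and satisfies*
$$|\Sigma f_1-\Sigma f_2|\le M\operatorname{dist}_p(f_1,f_2).$$
*The constant $C$ below depends only on $d,p,q$.*

*(a) Let $q_*<q\le\infty$ and $k_1\in L^r$, where $1/r=1/p'+1/q$. Then one can take*
$$M=C\,\|k_1\|_r\,\Lambda .$$
*For $q=\infty$ this holds with $C=1$, and also for $p\in\{1,\infty\}$.*

*(b) Let $1\le q\le q_*$ and $k_1\in L^1\cap L^\infty$, and let $\sigma_1$ have threshold $\tau>0$. For $\|f_1\|_p,\|f_2\|_p\le R$, where $R\|k_1\|_*\ge\tau$, one can take*
$$M=C\,\Gamma_q\!\Bigl(\frac{\tau}{R\|k_1\|_*}\Bigr)\|k_1\|_*\,\Lambda .$$

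*(c) The range in (a) and the order in (b) are optimal. Let $1\le q\le q_*$, $L=1$ and $\sigma_1(z)=(|z|-\tau)_+$. For every nonzero scalar $k_1\in L^1\cap L^\infty$ and every nonzero $f\in L^p$, we have $\Sigma f=\infty$ when $\tau=0$, and $|\Sigma f-\Sigma 0|\asymp\Gamma_q(\tau)$ as $\tau\downarrow0$. The implied constants may depend on $f$ and $k_1$.*

*Proof.* Fix $g\in G$, and apply Theorems 2 and 3 below to the inputs $f_1$ and $\rho_p(g)f_2$. Their last feature maps differ in $L^q(G)$ by at most $M\|f_1-\rho_p(g)f_2\|_p$. The choice $f_2=0$ shows that all feature maps lie in $L^q(G)$.

The last feature map of $\rho_p(g)f_2$ is a left translate of that of $f_2$. Theorem 4 and an infimum over $g$ therefore give (a) and (b). Part (c) follows from (b) and Theorem 6. ∎

**Remark 1.** For square-integrable images ($d=p=2$), the critical exponent is $4$. With the plain integral as pooling layer, the stability constant has order $\tau^{-3}$. For $d=2$ and $p=3/2$, the order is $\tau^{-2}\log(1/\tau)$. For $p=q=\infty$ and $L=2$, part (a) gives the constant $\|k_1\|_1\|k_2\|_1$ of [1], with a supremum in place of the final integral.

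Normalizing the input gives invariance under the plain change of coordinates.

**Corollary 1.** *Let $1<p<\infty$, and let $\Sigma$ and $M$ be as in (a), or as in (b) with $R=1$. Put $\widetilde\Sigma f=\Sigma(f/\|f\|_p)$. For all nonzero $f_1,f_2\in L^p$ and all $g\in G$,*
$$|\widetilde\Sigma f_1-\widetilde\Sigma f_2|\le 2M\,\frac{\|f_1-f_2\circ g^{-1}\|_p}{\|f_1\|_p}.$$

*Proof.* For $u=f_2\circ g^{-1}$ we have $u/\|u\|_p=\rho_p(g)(f_2/\|f_2\|_p)$. By the triangle inequality, this function is within $2\|f_1-u\|_p/\|f_1\|_p$ of $f_1/\|f_1\|_p$. ∎

In particular, suppose the aligned signals lie in a frame of volume $V$ and differ uniformly by at most $\epsilon$. Then the numerator is at most $V^{1/p}\epsilon$.

The main work is in the first layer.

**Theorem 2 (Stability of the lifting layer).** *Let $1<p<\infty$.*

*(i) If $q_*<q\le\infty$ and $1/r=1/p'+1/q$, then the integral defining $\mathcal K_kf$ converges absolutely almost everywhere for $k\in L^r$ and $f\in L^p$, and*
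$$\|\mathcal K_kf\|_{L^q(G)}\le C\|k\|_r\|f\|_p.$$
*For $q=\infty$ this holds with $C=1$ and all $1\le p\le\infty$.*

*(ii) If $\|f\|_p\le1$ and $\|k\|_*\le1$, then $|\mathcal K_kf|\le1$ and*
$$\mu\{|\mathcal K_kf|>t\}\le C\,\Theta(t)\qquad(0<t\le1).$$

*(iii) Let $1\le q\le q_*$ and $\|f_1\|_p,\|f_2\|_p\le R$. If $\sigma$ has threshold $tR\|k\|_*$ with $0<t\le1$, then*
$$\|\sigma(\mathcal K_kf_1)-\sigma(\mathcal K_kf_2)\|_{L^q(G)}\le C\,\Gamma_q(t)\,\|k\|_*\|f_1-f_2\|_p .$$

The exponents in (i) satisfy Young's relation $1+1/q=1/p+1/r$, and the condition $q>q_*$ reads $q>d\max\{p,r\}$. In this range, Young's convolution inequality thus survives integration over all linear distortions of the kernel.

The next two statements are standard, and correspond to the last two steps of [1]. The weight $J^{1/q}$ appears because $G$ is not unimodular.

**Theorem 3 (Stability of the convolution layer).** *The map $F\mapsto\sigma(F*\kappa)$ commutes with left translations and is Lipschitz on $L^q(G)$ with constant $\|\kappa\|_{(q)}$.*

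**Theorem 4 (Stability of the pooling layer).** *For $F,F'\in L^q(G)$ and $h\in G$,*
$$|\mathcal PF-\mathcal PF'|\le\|F-F'(h^{-1}\,\cdot)\|_{L^q(G)}.$$

### 2.2 Integral over $G_d$

Theorem 2 follows from a bound on the set of affine maps that produce a large overlap. Write
$$I_{f,k}(g)=\int f(x)k(g^{-1}x)\,dx.$$

**Theorem 5 (Overlap inequality).** *For nonnegative $f,k\in L^{p_0}(\mathbb R^d)$ and all $v,w>0$,*
$$\mu\{g:\ J(g)\le v,\ I_{f,k}(g)>w\}\le C_d\,v^{d-1}\Bigl(\frac{\|f\|_{p_0}\|k\|_{p_0}}{w}\Bigr)^{2d-1}.$$

The proof counts tuples of points weighted by determinants, a method that goes back to work on the $k$-plane transform [14, 15]. We use only $d$ points, although an affine map is determined by $d+1$. The remaining freedom is a single vector, and integrating over it produces the X-ray transform.

### 2.3 Optimality and a Converse

No choice of kernel improves the critical exponent, whatever its smoothness or number of vanishing moments.

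**Theorem 6 (Lower bounds).** *Let $f\in L^{p_1}$ and $k\in L^{p_2}$ be scalar and nonconstant, where $p_1,p_2\in[1,\infty]$ and $1/p_1+1/p_2\ge1$. Form $\mathcal K_kf$ with any $p\in[1,\infty]$.*

*(i) If $1<p<\infty$ and $1\le q\le q_*$, there is $c>0$ such that*
$$\|(|\mathcal K_kf|-\tau)_+\|_{L^q(G)}\ge c\,\Gamma_q(\tau)$$
*for all small $\tau>0$. In particular, $\mathcal K_kf\notin L^q(G)$.*

*(ii) If $p\in\{1,\infty\}$, then $\mathcal K_kf\notin L^q(G)$ for every $1\le q<\infty$.*

**Remark 2.** Consider the linear network of [1], with $p=\infty$, $f\in L^\infty$, $k_1\in L^1(\mathbb R^d)$ and $k_2\in L^1(G)$. Fubini's theorem gives
$$(\mathcal K_{k_1}f)*k_2=\mathcal K_kf,\qquad k=\int_Gk_2(g)\,\rho_1(g)k_1\,d\mu(g)\in L^1(\mathbb R^d).$$
If $k=0$ or $f$ is constant, this feature map is constant. Otherwise Theorem 6(ii) applies. Hence the feature map is integrable over $G$ only when it is identically zero.

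The networks of Theorem 1, in contrast, distinguish any two signals at positive affine distance. The proof adapts the template idea of max filtering [9] to integral pooling. High powers are used in a similar way in [12].

**Theorem 7 (Converse).** *Let $1<p<\infty$ and $f_1,f_2\in L^p$. Then*
$$\tfrac12\operatorname{dist}_p(f_1,f_2)\le\sup_\Sigma|\Sigma f_1-\Sigma f_2|\le\operatorname{dist}_p(f_1,f_2).$$
*The supremum is over networks of depth one that are $1$-Lipschitz for $\operatorname{dist}_p$ and have a kernel in $C_c^\infty$, a positive threshold, and a finite pooling exponent. If $\operatorname{dist}_p(f_1,f_2)>0$, then some thresholded network with $q=1$ also separates $f_1$ and $f_2$.*

## 3 Conclusion

Pooling over the full affine group is governed by the exponent $\max\{dp,(d-1)p'\}$. Above it, deep G-CNNs are globally Lipschitz in the affine distance. At or below it, a threshold $\tau$ gives stability on bounded sets, at a cost of exact order $\Gamma_q(\tau)$. The resulting invariants determine the affine distance up to a factor of two. We have not optimized the constant $C$, and we have not studied discretization.

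## 4 Appendix

We begin with an example that shows where $q_*$ comes from, and then give the proofs. The letters $c,C$ denote positive constants that may change from line to line. The proof of Theorem 5 uses none of the other theorems.

**Example 1.** Let $f(x)=k(x)=e^{-|x|^2/2}$. Gaussian integration gives
$$\|\mathcal K_kf\|_{L^q(G)}^q=c\int|\det A|^{q/p-d-1}\det(\mathrm{Id}+AA^{\top})^{(1-q)/2}\,dA .$$
In terms of singular values, $dA$ has density proportional to $\prod_{i<j}|s_i^2-s_j^2|$. When one singular value $s$ tends to zero, the integrand behaves like $s^{q/p-d-1}$. When one tends to infinity, it behaves like $s^{d-2-q/p'}$. Flattening the kernel therefore requires $q>dp$, and stretching it requires $q>(d-1)p'$.

### Proof of Theorem 2

Since $|\mathcal K_kf|\le\mathcal K_{|k|}|f|$, we may assume in (i) and (ii) that $f$ and $k$ are scalar and nonnegative. Let $S_m=\{2^{m-1}<J\le2^m\}$ for $m\in\mathbb Z$.

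**Part (i).** The case $q=\infty$ is Hölder's inequality. Let $q_*<q<\infty$, so that $q>2d-1$.

Take sets with $|E|\le2^i$ and $|F|\le2^j$, and put $z=2^{m+j-i}$. On $S_m$ we have $I_{1_E,1_F}(g)=|E\cap gF|\le2^i\min\{1,z\}$. Integrating the bound of Theorem 5 up to this level gives
$$\begin{aligned}
\int_{S_m}(\mathcal K_{1_F}1_E)^q\,d\mu
&\le C\,2^{-mq/p'}\,2^{m(d-1)+d(i+j)}\bigl(2^i\min\{1,z\}\bigr)^{q-2d+1}\\
&=C\,2^{iq/p+jq/r}\,z^{d-1-q/p'}\min\{1,z\}^{q-2d+1}.
\end{aligned}$$
The power of $z$ is $q/p-d>0$ for $z\le1$, and $d-1-q/p'<0$ for $z\ge1$. Hence there is $\gamma>0$ with
$$\|\mathcal K_{1_F}1_E\|_{L^q(S_m)}\le C\,2^{i/p+j/r}\,2^{-\gamma|m+j-i|}. \tag{4}$$

Let $f^*$ be the decreasing rearrangement of $f$. Put $E_i=\{f^*(2^i)<f\le f^*(2^{i-1})\}$ and $a_i=2^{i/p}f^*(2^{i-1})$. Then
$$|E_i|\le2^i,\qquad f\le\sum_ia_i2^{-i/p}1_{E_i}\ \text{ a.e.},\qquad \|a\|_{\ell^p}\le C\|f\|_p .$$
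Decompose $k$ in the same way with exponent $r$, obtaining coefficients with $\|b\|_{\ell^r}\le C\|k\|_r$. By (4),
$$\|\mathcal K_kf\|_{L^q(S_m)}\le C\sum_{i,j}a_ib_j2^{-\gamma|m+j-i|}.$$
Since $1/p+1/r=1+1/q$, Young's inequality on $\mathbb Z$ bounds the $\ell^q$ norm of the right side by $C\|a\|_{\ell^p}\|b\|_{\ell^r}$.

**Part (ii).** Hölder's inequality and $\|k\|_{p'}\le1$ give $\mathcal K_kf\le1$. Put $H=(8/t)^{1/(p-1)}$ and
$$f_m=f\cdot 1\{t/4<2^{m/p}f\le H\}.$$
Let $g\in S_m$. The part of $f$ where $2^{m/p}f\le t/4$ contributes at most $t/4$ to $\mathcal K_kf(g)$, because $\|k\|_1\le1$. The part where $2^{m/p}f>H$ has $L^1$ norm at most $H^{1-p}2^{m/p'}$. It contributes at most $2H^{1-p}=t/4$, because $\|k\|_\infty\le1$.

Thus $\mathcal K_kf(g)>t$ implies $I_{f_m,k}(g)>2^{m/p'}t/4$. Theorem 5 and $\|k\|_{p_0}\le1$ now give
$$\mu\{\mathcal K_kf>t\}\le C\,t^{1-2d}\sum_mB_m^d,\qquad B_m=\int_{\{f_m>0\}}f^p\,(2^{m/p}f)^{p_0-p}\,dx .$$
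We sum over $m$ inside the integral and distinguish three cases.

- If $p>p_0$, a geometric series gives $\sum B_m\le Ct^{p_0-p}$. Since $\sum B_m^d\le(\sum B_m)^d$, the measure is at most $Ct^{-dp}$.
- If $p<p_0$, then $\sum B_m\le CH^{p_0-p}$. The measure is at most $Ct^{1-2d-d(p_0-p)/(p-1)}=Ct^{-(d-1)p'}$.
- If $p=p_0$, then $B_m\le1$, and each point lies in at most $C\log(e/t)$ of the sets $\{f_m>0\}$. Hence $\sum B_m^d\le\sum B_m\le C\log(e/t)$.

In each case the bound is $C\Theta(t)$.

**Part (iii).** We may assume $k\neq0$ and $f_1\ne f_2$. Both activated maps vanish outside
$$S=\bigl\{\max(|\mathcal K_kf_1|,|\mathcal K_kf_2|)>tR\|k\|_*\bigr\},$$
and $\mu(S)\le C\Theta(t)$ by (ii). Apply (ii) also to $U=|\mathcal K_k(f_1-f_2)|/(\|k\|_*\|f_1-f_2\|_p)$. This gives
$$\int_SU^q\,d\mu\le t^q\mu(S)+C\int_t^1s^{q-1}\Theta(s)\,ds\le C\,\Gamma_q(t)^q .$$
The claim follows because $\sigma$ is $1$-Lipschitz. ∎

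### Proof of Theorem 3

By (1), $\|F(\cdot\,g)\|_q=J(g)^{1/q}\|F\|_q$. Minkowski's integral inequality gives $\|F*\kappa\|_q\le\|\kappa\|_{(q)}\|F\|_q$. Convolution is linear and $\sigma$ is $1$-Lipschitz, so the Lipschitz bound follows. Both operations commute with left translations by definition. ∎

### Proof of Theorem 4

Left invariance of $\mu$ gives $\mathcal PF'=\mathcal P(F'(h^{-1}\,\cdot))$. By the triangle inequality, $\mathcal P$ is $1$-Lipschitz on $L^q(G)$. ∎

### Proof of Theorem 5

Put $n=d-1$. For $\mathbf s=(s_1,\dots,s_d)\in(\mathbb R^n)^d$, let
$$\Delta(\mathbf s)=|\det(s_2-s_1,\dots,s_d-s_1)|.$$
For a nonnegative function $u$ on any space, write $\bar u(\mathbf s)=\prod_{i=1}^du(s_i)^{1/d}$ for its geometric mean over a $d$-tuple.

We first need a weighted form of (2). Its proof exploits the symmetry of $\Delta$, as does the multilinear argument of Christ used in [13].

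**Lemma 1.** *Let $a>1$, $t>0$, and let $u:\mathbb R^n\to[0,\infty)$ be measurable. Then*
$$\int_{\{\Delta\bar u\le t\}}\bar u^{\,a}\,d\mathbf s\le C_{a,d}\;t\,\Bigl(\int u^{(a-1)/n}\Bigr)^n .$$

*Proof.* Put $\beta=(a-1)/n$, $E_j=\{2^j\le u<2^{j+1}\}$ and $m_j=2^{\beta j}|E_j|$. Then $m=\sum m_j\le\int u^\beta$, which we may assume finite.

Split the integral over the products $E_{j_1}\times\dots\times E_{j_d}$. By symmetry, at the cost of a factor $d$, we may assume that $j_1$ is the largest index. Let $\bar\jmath$ be the mean of the indices, so that $2^{\bar\jmath}\le\bar u<2^{\bar\jmath+1}$ on the product. Fix $s_1$ and apply (2) to the sets $E_{j_i}-s_1$, $i\ge2$. The product contributes at most
$$C\,t\,2^{(a-1)\bar\jmath}\,|E_{j_1}|\prod_{i\ge2}|E_{j_i}|^{1-1/n}
=C\,t\,2^{-\beta(j_1-\bar\jmath)/n}\,m_{j_1}\prod_{i\ge2}m_{j_i}^{1-1/n}.$$
The last product is at most $m^{n-1}$. Also $j_1-\bar\jmath=d^{-1}\sum_{i\ge2}(j_1-j_i)$, so the sums over $j_i\le j_1$ are convergent geometric series. Summing over $j_1$ gives $Ctm^n$. ∎

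We turn to the theorem. By monotone convergence, we may assume that $f$ and $k$ are bounded Borel functions with compact support. Write $x=(x',\xi)\in\mathbb R^n\times\mathbb R$. For $g\in G$ and $\mathbf x\in(\mathbb R^d)^d$, define
$$\ell_g(x')=\int_{\mathbb R}k\bigl(g^{-1}(x',\xi)\bigr)\,d\xi,\qquad Z(g,\mathbf x)=\Delta(\mathbf x')\,\overline{\ell_g}(\mathbf x').$$

**Step 1: a large overlap contains many well-spread tuples.** We claim that there is $c=c_d>0$ such that $I_{f,k}(g)>w$ implies
$$\int\prod_{i=1}^df(x_i)k(g^{-1}x_i)\;1\{Z(g,\mathbf x)\bar f(\mathbf x)\ge cw\}\,d\mathbf x\ge\frac{w^d}{2}. \tag{5}$$

Write $I=I_{f,k}(g)$. Draw $x_1,\dots,x_d$ independently with density $f(x)k(g^{-1}x)/I$, and let $\phi$ be the density of $x_i'$. For $\eta>0$, Lemma 1 with $a=d$ gives
$$\mathbb P\{\Delta(\mathbf x')\bar\phi(\mathbf x')\le\eta\}\le C\eta .$$
We have $\ell_g(x_i')>0$ almost surely, and therefore
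$$\mathbb P\{f(x_i)\ell_g(x_i')\le\eta I\phi(x_i')\}\le\eta\int_{\{\ell_g(x')>0\}}\frac{\phi(x')}{\ell_g(x')}\,k(g^{-1}x)\,dx\le\eta .$$
Choose $\eta$ with $(C+d)\eta=1/2$. With probability at least $1/2$, none of these $d+1$ events occurs. In that case $Z\bar f\ge\eta I\Delta\bar\phi\ge\eta^2w$. Multiplying this probability by $I^d$ proves (5) with $c=\eta^2$.

**Step 2: a fixed tuple is well spread for few maps.** Fix $\mathbf x$ with $\Delta(\mathbf x')>0$, and let $t>0$. We claim that
$$\Psi:=\int_{\{J\le v\}}\prod_{i=1}^dk(g^{-1}x_i)\,1\{Z(g,\mathbf x)\ge t\}\,d\mu(g)\le C\Bigl(\frac vt\Bigr)^{d-1}\|k\|_{p_0}^{2d-1}. \tag{6}$$

If $A$ is the linear part of $g$, use the coordinates
$$y_i=g^{-1}x_i\quad(1\le i\le d),\qquad u=A^{-1}e_d/\Delta(\mathbf x').$$
The matrix $Q=(x_2-x_1,\dots,x_d-x_1,\ e_d/\Delta(\mathbf x'))$ has $|\det Q|=1$, and
$$A^{-1}Q=(y_2-y_1,\dots,y_d-y_1,\ u).$$
Let $D=1/J(g)$ be the absolute determinant of this last matrix. The inversion formula in (1) gives $d\mu(g)=D^{-d}\,d\mathbf y\,du$.

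Write $u=\lambda\omega$ with $\lambda>0$ and $\omega\in S^{d-1}$. Let $s_i$ be the projection of $y_i$ onto $\omega^\perp$, and put $X=X_\omega k$. Then
$$D=\lambda\Delta(\mathbf s),\qquad \Delta(\mathbf x')\ell_g(x_i')=\int k(y_i+\xi u)\,d\xi=\frac{X(s_i)}{\lambda}.$$
Thus $Z=\bar X(\mathbf s)/\lambda$, and the two constraints in (6) become $1/(v\Delta(\mathbf s))\le\lambda\le\bar X(\mathbf s)/t$. We have $du=\lambda^{d-1}d\lambda\,d\omega$. Integrating over $\lambda$ and over the $\omega$-component of each $y_i$ gives
$$\Psi=\int_{S^{d-1}}\int_{(\omega^\perp)^d}\frac{\bar X^{d}}{\Delta^d}\,\Bigl(\log\frac{v\Delta\bar X}{t}\Bigr)_+d\mathbf s\,d\omega .$$

On the set where $2^jt/v<\Delta\bar X\le2^{j+1}t/v$, with $j\ge0$, the integrand is at most $(j+1)(2^jt/v)^{-d}\bar X^{2d}$. Apply Lemma 1 with $a=2d$. The series $\sum_j(j+1)2^{-j(d-1)}$ converges because $d\ge2$, so
$$\Psi\le C\Bigl(\frac vt\Bigr)^{d-1}\int_{S^{d-1}}\Bigl(\int_{\omega^\perp}(X_\omega k)^{\frac{2d-1}{d-1}}\Bigr)^{d-1}d\omega . \tag{7}$$

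Put $u_0=k^{p_0}$ and $u_1=k^{2p_0/(d+1)}$, so that $k^{2d-1}=u_0^{d-2}u_1^{d+1}$. Hölder's inequality along each line gives
$$(X_\omega k)^{2d-1}\le(X_\omega u_0)^{d-2}(X_\omega u_1)^{d+1}.$$
Hölder's inequality on $\omega^\perp$ then gives
$$\Bigl(\int_{\omega^\perp}(X_\omega k)^{\frac{2d-1}{d-1}}\Bigr)^{d-1}\le\Bigl(\int_{\mathbb R^d} k^{p_0}\Bigr)^{d-2}\int_{\omega^\perp}(X_\omega u_1)^{d+1}.$$
By (3), the last factor has integral at most $C(\int k^{p_0})^2$ over the sphere. Since $(\int k^{p_0})^d=\|k\|_{p_0}^{2d-1}$, inequality (7) yields (6).

**Step 3: double counting.** Integrate (5) over $S=\{J\le v,\ I_{f,k}>w\}$. Exchange the integrals, and use (6) with $t=cw/\bar f(\mathbf x)$. Tuples with $\bar f(\mathbf x)=0$ or $\Delta(\mathbf x')=0$ contribute nothing. We obtain
$$\frac{w^d}{2}\,\mu(S)\le C\Bigl(\frac vw\Bigr)^{d-1}\|k\|_{p_0}^{2d-1}\int\bar f^{\,2d-1}\,d\mathbf x .$$
The last integral equals $\|f\|_{p_0}^{2d-1}$. ∎

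### Proof of Theorem 6

In this proof, constants may depend on $f$ and $k$, and auxiliary functions may be complex. We use $\hat f(\xi)=\int f(y)e^{-i\xi\cdot y}dy$. Young's inequality shows that $\mathcal K_kf$ is defined almost everywhere.

**Step 1: reduction to Schwartz functions.** A nonconstant function in $L^{p_2}$ is not a polynomial. Hence the support of the distribution $\hat k$ contains a point $\zeta_1\ne0$. Complete it to a basis $\zeta_1,\dots,\zeta_d$.

Choose $\chi_j\in C_c^\infty$ supported near $\zeta_j$, with $\langle\hat k,\chi_1\rangle\ne0$ and $\int\chi_j=1$ for $j\ge2$. For a matrix $Q$ with columns $Q_j$, put $\beta(Q)=\prod_j\chi_j(Q_j)$. If the supports are small enough, then $\beta\in C_c^\infty(\mathrm{GL}_d(\mathbb R))$. Define
$$u(y)=\int k(Q^{-\top}y)\,|\det Q|^{-1}\beta(Q)\,dQ .$$
As distributions, $\hat u=\int\hat k(Q\,\cdot)\beta(Q)\,dQ$. On $\{\xi_1>0\}$, replace the variable $Q_1$ by $\zeta=Q\xi$. This shows that $\hat u(\xi)=\langle\hat k,\beta_\xi\rangle$ there, where
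$$\beta_\xi(\zeta)=\xi_1^{-d}\int\chi_1\Bigl(\frac{\zeta-\sum_{j\ge2}\xi_jQ_j}{\xi_1}\Bigr)\prod_{j\ge2}\chi_j(Q_j)\,dQ_2\cdots dQ_d .$$
The test function $\beta_\xi$ depends smoothly on $\xi$, and $\beta_{e_1}=\chi_1$. Thus $\hat u$ is smooth on $\{\xi_1>0\}$, and $\hat u(e_1)\ne0$.

Take $\hat\alpha\in C_c^\infty(\{\xi_1>0\})$ with $\hat\alpha(e_1)=1$, and let $\tilde k$ be the Euclidean convolution of $\alpha$ and $u$. Then $\tilde k$ is a Schwartz function whose Fourier transform is nonzero at $e_1$. It has the form
$$\tilde k(y)=\int k(hy)\,d\theta(h),$$
where $\theta$ is a finite complex measure on $G$ on whose support $J$ and $1/J$ are bounded. Moreover, the function $y\mapsto\int|k(hy)|\,d|\theta|(h)$ lies in $L^{p_2}\cap L^\infty\subset L^{p_1'}$.

Construct $\tilde f$ from $f$ in the same way, with $e_d$ in place of $e_1$. The last property justifies Fubini's theorem, which gives
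$$|\mathcal K_{\tilde k}\tilde f(g)|\le C\int|\mathcal K_kf(h_1gh_2^{-1})|\,d\pi(h_1,h_2).$$
Here $\pi$ is a probability measure on whose support $J(h_2)^{\pm1}$ is bounded. Jensen's inequality and (1) yield
$$\|(|\mathcal K_{\tilde k}\tilde f|-C\tau)_+\|_q\le C'\,\|(|\mathcal K_kf|-\tau)_+\|_q\qquad(\tau\ge0).$$
Since $\Gamma_q(C\tau)\asymp\Gamma_q(\tau)$ for small $\tau$, we may assume that $f$ and $k$ are Schwartz functions with $\hat k(e_1)\hat f(e_d)\ne0$.

**Step 2: stretching one direction and flattening another.** Write $z=(z_1,z'',z_d)$, where the middle block is absent if $d=2$. For $\lambda\ge1\ge\nu>0$, consider
$$g=\bigl[P(\lambda z_1,z'',z_d),\ P\operatorname{diag}(\lambda,1,\dots,1,\nu)\,U\bigr].$$
Here $P$ is lower triangular with unit diagonal, and $U$ is upper triangular and invertible. Substituting $\eta=Uy$ and $s=\lambda(z_1+\eta_1)$ gives
$$\lambda\int k(y)f(gy)\,dy=\frac1{|\det U|}\int k\Bigl(U^{-1}\bigl(\tfrac s\lambda-z_1,\eta'',\eta_d\bigr)\Bigr)\,f\bigl(P(s,z''+\eta'',z_d+\nu\eta_d)\bigr)\,ds\,d\eta''d\eta_d .$$
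The first factor decays rapidly in $(\eta'',\eta_d)$ and the second in $s$, locally uniformly in the parameters. The right side is therefore continuous in $(1/\lambda,\nu,z,P,U)$, including at $1/\lambda=\nu=0$.

Let $V(z)$ be its value at $(0,0,z,\mathrm{Id},\mathrm{Id})$. Then
$$\int V(z)e^{i(z_1-z_d)}\,dz=\hat k(e_1)\hat f(e_d)\ne0,$$
so $V(z^0)\ne0$ for some $z^0$. Hence there is $0<\delta<1/4$ with the following property: we have $|\int k(y)f(gy)\,dy|\ge\delta/\lambda$ whenever $1/\lambda,\nu\le\delta$ and $(z,P,U)$ is entrywise within $\delta$ of $(z^0,\mathrm{Id},\mathrm{Id})$.

For integers $i,j\ge0$, let $\Omega_{ij}$ be the set of these $g$ with $\lambda=2^i/\delta$ and $\nu=2^{-j}\delta$. The factorization $A=PT$, with $T$ upper triangular, is unique. The entries $T_{11}$ and $T_{dd}$ determine $i$ and $j$, so the sets $\Omega_{ij}$ are disjoint.

On $\Omega_{ij}$ we have $J\asymp\lambda\nu$, and the Jacobians are
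$$dA=\prod_{m=1}^d|T_{mm}|^{d-m}\,dP\,dT,\qquad dT=\lambda^d\nu\,dU,\qquad dx=\lambda\,dz .$$
Thus $\mu(\Omega_{ij})\asymp\lambda^{d-1}\nu^{-d}$. Altogether,
$$\mu(\Omega_{ij})\ge c\,2^{(d-1)i+dj},\qquad |\mathcal K_kf|\ge c\,2^{-i/p'-j/p}\ \text{ on }\Omega_{ij}. \tag{8}$$

**Step 3: summation.** If $p=\infty$, take $i=0$ and all $j$. If $p=1$, take $j=0$ and all $i$. In both cases $|\mathcal K_kf|\ge c$ on a set of infinite measure, which proves (ii).

Let $1<p<\infty$, and put $N=\log_2(c/t)$ for small $t>0$. By (8), $|\mathcal K_kf|\ge t$ on $\Omega_{ij}$ whenever $i/p'+j/p\le N$. The pairs $(0,\lfloor pN\rfloor)$ and $(\lfloor p'N\rfloor,0)$ give sets of measure at least $ct^{-dp}$ and $ct^{-(d-1)p'}$.

If $p=p_0$, then $(d-1)i+dj=q_*(i/p'+j/p)$. Each integer $0\le i\le p'N$, paired with the largest admissible $j$, then contributes at least $ct^{-q_*}$. In all cases, there is $t_0>0$ with
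$$\mu\{|\mathcal K_kf|\ge t\}\ge c\,\Theta(t)\qquad(0<t\le t_0).$$
For $1\le q\le q_*$ and small $\tau$, it follows that
$$\int(|\mathcal K_kf|-\tau)_+^q\,d\mu\ge c\int_\tau^{t_0/3}s^{q-1}\Theta(3s)\,ds\ge c\,\Gamma_q(\tau)^q .$$
Since $\Gamma_q(\tau)\to\infty$ as $\tau\to0$, this proves (i). ∎

### Proof of Theorem 7

The upper bound holds by the definition of the supremum. For the lower bound, assume $\operatorname{dist}_p(f_1,f_2)>0$ and $\|f_1\|_p\ge\|f_2\|_p$. Fix
$$0<\delta<\min\{\operatorname{dist}_p(f_1,f_2),\|f_1\|_p\}.$$
This minimum is at least $\frac12\operatorname{dist}_p(f_1,f_2)$, so it suffices to show that the supremum is at least $\delta$.

**Step 1: the set $O=\{\rho_p(g)f_2:g\in G\}\cup\{0\}$ is weakly compact.** For scalar $k\in C_c^\infty$, let
$$F(g)=\mathcal K_kf_2(g)=\langle\rho_p(g^{-1})f_2,k\rangle.$$
Then $|F(gh)-F(g)|\le\|f_2\|_p\|\rho_{p'}(h)k-k\|_{p'}$. So for each $\epsilon>0$ there is a compact neighborhood $W$ of the identity such that $|F(g)|\ge\epsilon$ implies $|F|\ge\epsilon/2$ on $gW$.

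We have $\mu(gW)=\mu(W)>0$, and $F\in L^q(G)$ for some finite $q$ by Theorem 2(i). Hence $F$ vanishes at infinity. Since $C_c^\infty$ is dense in $L^{p'}$, the map $g\mapsto\rho_p(g^{-1})f_2$ extends weakly continuously by $0$ to the one-point compactification of $G$. Its image is $O$.

**Step 2: construction of the network.** Every $u\in O$ satisfies $\|f_1-u\|_p>\delta$. By duality and weak compactness, there are finitely many $k^1,\dots,k^m\in C_c^\infty$ with $\|k^j\|_{p'}\le1$ and
$$\max_j\langle f_1-u,k^j\rangle>\delta\qquad\text{for all }u\in O. \tag{9}$$
Take the kernel $k=(k^1,\dots,k^m)$ and the $1$-Lipschitz activation
$$\sigma(z)=\Bigl(\min_j\bigl(z_j-\langle f_1,k^j\rangle+\delta\bigr)\Bigr)_+ .$$
By (9) with $u=0$, this activation has the positive threshold $\max_j\langle f_1,k^j\rangle-\delta$. Let $\Sigma_q$ denote the resulting network with pooling exponent $q$. Its outputs are finite by Theorem 1.

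By (9), $\sigma(\mathcal K_kf_2)$ vanishes identically. The function $\sigma(\mathcal K_kf_1)$ is continuous and equals $\delta$ at the identity. Therefore
$$\Sigma_qf_2=0<\Sigma_qf_1\quad(1\le q<\infty),\qquad \liminf_{q\to\infty}\Sigma_qf_1\ge\delta .$$
In particular, $\Sigma_1$ separates the two signals.

**Step 3: the Lipschitz constant.** Fix $q_1\in(q_*,\infty)$. For every $f\in L^p$, Hölder's inequality in each channel gives $\|\mathcal K_kf\|_\infty\le\|f\|_p$. Theorem 2(i) gives $\|\mathcal K_kf\|_{q_1}\le C_1\|f\|_p$ for some $C_1\ge1$. Hence
$$\|\mathcal K_kf\|_q\le C_1^{q_1/q}\|f\|_p\qquad(q\ge q_1).$$
Replacing $\sigma$ by $C_1^{-q_1/q}\sigma$ thus produces a network that is $1$-Lipschitz for $\operatorname{dist}_p$. Letting $q\to\infty$ shows that the supremum is at least $\delta$. ∎
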